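# Square-Root Tapering: How Often Each Layer of a Mobile Fog Network Must Communicate in Strongly Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-stage hybrid federated learning (MH-FL) aggregates models over a tree of clusters. Each cluster runs device-to-device (D2D) consensus, and its parent samples one member. If devices stay in place, every layer needs $\Omega(\sqrt\kappa\log(1/\epsilon))$ such aggregations in the worst case, where $\kappa$ is the condition number. We show that random motion of the devices breaks this barrier, at all layers simultaneously and without any similarity among the datasets.

We consider balanced trees of any depth and smooth, strongly convex local losses. Between global iterations, devices are relocated by independent random permutations with speed $q$ and mixing time $\tau$. Let $s_j$ be the number of devices below a node of layer $j$, counted from the top. If $q\le c\sqrt{s_1/\kappa}$ for an absolute constant $c$, one algorithm reaches mean squared error $\epsilon$ with
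$$O\big((j\sqrt{\kappa/s_j}+\tau)\log(\kappa/\epsilon)\big)$$
expected aggregations at every layer $j$, in any dimension. It uses a fixed number of D2D rounds per aggregation. Faster motion replaces $\tau$ by $q\tau\sqrt{\kappa/s_1}$ and costs a factor $\log\kappa$.

In high dimension, no randomized first-order method improves the term $\sqrt{\kappa/s_j}$ by more than logarithmic factors, even if it controls the motion. For randomly re-formed networks, this determines the complexity of every layer up to logarithms.

## I. Introduction

Fog networks place several layers of aggregation between the devices that hold data and the server that needs a model. Links high in the hierarchy are long and shared, so the purpose of the architecture is to use them rarely. Hosseinalipour et al. [1] proposed MH-FL for this setting. Their model lets nodes change clusters between global iterations. They observed experimentally that upper layers need fewer D2D rounds than lower ones, an effect they call tapering through space.

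### A. Tapering and Mobility

How much tapering is possible? In MH-FL every layer aggregates after every gradient step, so its linear-rate guarantee asks for order $\kappa\log(1/\epsilon)$ aggregations at every layer. Acceleration reduces $\kappa$ to $\sqrt\kappa$. For a static network and arbitrary data nothing better is possible, even with unlimited communication below the top layer [2].

We show that the movement between clusters, which [1] only tolerates, changes the answer. Once the devices have mixed, a node serving $s$ devices can communicate about $\sqrt s$ times less often than a single device.

The mechanism is as follows. Each device keeps an estimate of its gradient at the optimum. Averaging the errors of these estimates over $s$ random devices divides their squared norm by $s$. A primal-dual method can halve its error with a number of aggregations proportional to the averaged norm. We apply the averaging bound only to a vector that is frozen before the devices mix. Hence no uniform convergence is needed, and the dimension never enters.

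### B. Related Work

Gradient correction removes heterogeneity assumptions in semi-decentralized and hierarchical learning [3], [4]. Those methods use fixed clusters and remain subject to the lower bounds of [2], [5]. Mobility in device-edge-cloud systems is analyzed in [6], [7]. In particular, Chen et al. [7] show that data mixing can improve an upper bound for hierarchical federated averaging, under bounded gradient dissimilarity.

Random placement of data is known to help in a star network. With $s$ samples per machine, statistical preconditioning gives roughly $\sqrt\kappa/s^{1/4}$ rounds for quadratics, with additional dimension-dependent terms for other losses [8].

The closest result is due to Lee et al. [9]. They obtain $\tilde O((1+\sqrt{\kappa/s})\log(1/\epsilon))$ rounds, and a nearly matching lower bound for a class of first-order methods. Each of their sequential updates consumes a fresh stored sample, so the storage they need grows with $\kappa$. Our method reuses one slowly changing placement for a whole halving of the error, and it treats every layer of a hierarchy at once.

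Our update is a multi-layer form of ProxSkip [10], and Lemma 2 extends its Lyapunov identity; see also [11]. Updating dual blocks at different rates appears in [12]. The outer loop for fast motion is the Catalyst idea [13]. The lower bounds combine the split chains of [2], [9] with the random rotations and flat regions of [14].

### C. Summary of Contributions

All results concern balanced trees and smooth, strongly convex local losses.

- We give a tapered version of MH-FL that attains the square-root profile at all layers, up to a factor $j$ and an additive mixing term (Theorems 1 and 2). It permits unknown time-varying D2D graphs and arbitrary sampled nodes.
- We prove a high-dimensional lower bound for each layer, valid for randomized first-order methods and every form of mobility (Theorem 3). A second bound shows that slow mixing forces many global iterations (Theorem 4).
- We show that the bounds match up to logarithms under random re-formation. If the operator schedules re-formations and the server has bounded fan-in, logarithmically many re-formations give the optimal number of global iterations up to a constant (Section IV).

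## II. System Model and Problem Formulation

### A. Network Architecture and Mobility

The server forms layer $0$. Layer $j\in\{1,\dots,J\}$ has $N_j$ nodes, and the children of a node form a *cluster*. All clusters in one layer have the same size, which lies between $2$ and $m$. The $n=N_J$ leaves are *slots*, each occupied by one device. A node of layer $j$ has $s_j=n/N_j$ slots below it. The initial placement is arbitrary.

As in [1], membership is fixed during a global iteration. At the end of iteration $k$, the devices are relocated by a permutation $\Pi_k$ of the slots. Let $q_k$ be the largest probability with which $\Pi_k$ moves a given slot.

**Assumption 1.** The $\Pi_k$ are independent of each other and of the algorithm's randomness. There are $q\in(0,1]$ and an integer $\tau\ge1$ such that:

1. *Speed:* the sum of $q_k$ over any $K$ consecutive iterations is at most $1+qK$.
2. *Mixing:* the product of any $\tau$ consecutive $\Pi_k$ sends each ordered pair of distinct slots to within total variation distance $n^{-2}$ of a uniform such pair.

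The motion may be local, asymmetric, time-dependent and correlated across devices.

### B. Machine Learning Task

Device $i$ holds a loss $f_i:\mathbb R^M\to\mathbb R$, which absorbs the weight of its dataset. We seek the minimizer $w^*$ of $F=\frac1n\sum_i f_i$.

**Assumption 2.** Every $f_i$ is $\mu$-strongly convex and $\eta$-smooth, with $\kappa=\eta/\mu\ge2$. The variable is scaled so that $\|w^*\|\le1$ and $\frac1n\sum_i\|\nabla f_i(w^*)\|^2\le\eta^2$.

The scaling is always possible and imposes no similarity. Unlike [1], we require regularity of each $f_i$ rather than only of $F$.

An output $w_{\rm out}$ is *$\epsilon$-accurate* if $\mathbb E\|w_{\rm out}-w^*\|^2\le\epsilon$. Throughout, $\epsilon\le\min\{1/\kappa,1/64\}$ and $\ell=\ln(1/\epsilon)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. A tilde hides powers of $\log n$ and $\log\kappa$.

### C. Communication Cost

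Communication takes place in *stages*. A stage *reaches layer $j$* if it lets distinct nodes of layer $j$ exchange information. A stage that reaches layer 1 ends the global iteration. Every global iteration, even an idle one, is charged one stage reaching all layers.

**Definition 1.** An algorithm runs for a predetermined number $K\ge1$ of global iterations. Its cost $T_j$ is the expected number of stages that reach layer $j$, maximized over instances and dimensions. Thus $K=T_1\le\dots\le T_J$.

For lower bounds we allow any randomized algorithm in which devices access their own losses through value and gradient queries. Messages and computation are unrestricted. We call the algorithm *admissible* if for each $\delta>0$ there is a $B$, independent of the dimension and the instance, with the following property. With probability at least $1-\delta$, it uses at most $B$ stages and queries, and all queries and the output have norm at most $B$. The algorithms below are admissible.

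## III. Tapered Multi-Stage Hybrid Federated Learning

### A. Consensus and Sampling within a Stage

We regard one vector per slot as an element of $(\mathbb R^M)^n$ with the Euclidean norm. A value held by a fog node is identified with its copies in the slots below that node.

Let $P_j$ average over the slots below each node of layer $j$. Then $P_J=I$, and $P_0$ is the global average. The operators $Q_j=P_j-P_{j-1}$ are mutually orthogonal projections with sum $I-P_0$.

A stage with input $z^{(J)}=z$ proceeds upward as in [1]. At layer $j$:

1. Each cluster runs $\theta_j$ rounds of linear consensus on $z^{(j)}$ and obtains $\hat z^{(j)}$.
2. Each node records the correction $g_j=z^{(j)}-\hat z^{(j)}$.
3. Each parent samples one child and adopts its entry of $\hat z^{(j)}$. This defines $z^{(j-1)}$.

Weighted sums of the corrections are then sent down the tree.

**Assumption 3.** Every consensus matrix in layer $j$ is symmetric, fixes the all-ones vector, and has norm at most $\lambda_j<1$ on its orthogonal complement. Moreover,
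$$\lambda_j^{\theta_j}\le\frac1{64\sqrt{J^3m\kappa}}.\tag{1}$$
Graphs and sampled children may depend on the execution so far, but do not anticipate future random choices.

So $\theta_j$ depends neither on time nor on $\epsilon$. A cluster without D2D links can let its parent compute the exact average, which corresponds to $\lambda_j=0$.

### B. The Algorithm

Set $\beta=1/\eta$, $\Gamma=2^{13}$, and
$$p_j=\min\Big\{\frac1{\sqrt\kappa},\ \frac{j}{\sqrt{\kappa s_j}}+\frac1{2\Gamma\kappa}\Big\},\qquad K_0=\lceil\Gamma\kappa p_1\rceil.\tag{2}$$
Then $p_1\le\dots\le p_J$. Device $i$ carries a model $w_i$ and a control variate $h_i$, both initially zero. Slot $a$ has a correction $u_a$. All three are listed in slot order, and $\nabla f(w)$ lists the gradients of the current occupants.

**Algorithm 1 (one epoch).**

1. Idle for $\tau$ global iterations. Set $u=0$. Draw $k^*$ uniformly from $\{1,\dots,K_0\}$; it is revealed only when it takes effect.
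2. Repeat the following *step*.
   - Draw a common $U$ uniformly from $[0,1]$. If $U\le p_1$ for the $k^*$-th time, go to line 3.
   - Compute $\hat w=w-\beta\nabla f(w)+h+u$.
   - Run a stage on $\hat w$ through the layers $j$ with $U\le p_j$, if there are any. Set
   $$w\leftarrow\hat w-\sum_{j:\,U\le p_j}g_j,\qquad u\leftarrow u-\sum_{j:\,U\le p_j}p_jg_j.\tag{3}$$
   - If $U\le p_1$, the global iteration ends. Devices move with $w_i$ and $h_i$, while $u_a$ stays with its slot.
3. Each device adds the correction of its slot to $h_i$. Idle until the epoch has lasted $\tau+K_0$ global iterations.

A *readout* is one further global iteration, in which a stage is run on $w$ and the server outputs its sample.

Leaving $u_a$ behind requires a handover message from a departing device to its successor. Under (4) below, a device sends at most two of these per epoch in expectation.

### C. Theoretical Analysis

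#### 1) General convergence bound

Our main result is proved in Appendix A.

**Theorem 1.** Let Assumptions 1–3 hold, and suppose that
$$q\le\frac1{2\Gamma}\sqrt{s_1/\kappa}.\tag{4}$$
Then $\lceil\log_2(8\kappa/\epsilon)\rceil$ epochs followed by a readout give an $\epsilon$-accurate output, with
$$T_j=O\Big(\big(j\sqrt{\kappa/s_j}+\tau\big)\ell\Big)\quad\text{simultaneously for all }j.\tag{5}$$
Each device computes $O(\kappa\ell)$ gradients in expectation.

**Main takeaways.** A layer pays only for the ratio $\kappa/s_j$, and the mixing time enters additively. Layers with $s_j\ge j^2\kappa$ need just $O(\tau\ell)$ stages. Condition (4) holds at every speed once $s_1\ge4\Gamma^2\kappa$. A cluster of layer $j$ performs at most $\theta_jT_j$ D2D rounds in expectation.

#### 2) Arbitrary and fast motion

When mixing is absent or very slow, the following variant applies (Appendix A).

**Proposition 1.** Let Assumptions 2 and 3 hold, with any non-anticipating motion. Take $p_j=\kappa^{-1/2}$ for all $j$ and $K_0=\lceil4\sqrt\kappa\rceil$. Omit the initial wait, and let devices carry $u$. Then $\epsilon$-accuracy is reached with $T_j=O(\sqrt\kappa\,\ell)$ for all $j$.

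When (4) fails, we apply Algorithm 1 to regularized problems for which it holds (Appendix B).

**Theorem 2.** Let Assumptions 1–3 hold, and suppose that (4) fails. There is an $\epsilon$-accurate algorithm, built from the same stages, with
$$T_j=O\Big(\big(j\sqrt{\kappa/s_j}+q\tau\sqrt{\kappa/s_1}\big)\,\ell\log\kappa\Big)\quad\text{for all }j.$$

#### 3) Lower bounds

The next two theorems concern any admissible algorithm that is $\epsilon$-accurate on all instances satisfying Assumption 2, in all dimensions. They are proved in Appendix C.

**Theorem 3.** For every mobility rule, including rules controlled by the algorithm, and every layer $j$,
$$T_j\ge\frac{\ell\sqrt{\kappa/s_j}}{80(\log_2N_j+3)}.$$

Since $j\le\log_2N_j$, the first term of (5) is optimal within a factor $O(\log^2N_j)$. It remains so if layer $j$ is optimized alone and all lower layers are free.

**Theorem 4.** Suppose that the motion is independent of the algorithm. Let $A$ and $A'$ be disjoint sets of $d$ devices each. Let $\mathcal E$ be the event that, in each of the first $K+1$ placements, no subtree rooted in layer 1 meets both sets. Then
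$$30K\sqrt{\frac n{d\kappa}}+\ln\frac1{\Pr(\mathcal E)}\ge\frac\ell2.\tag{6}$$

We can always divide the layer-1 subtrees into two *sides* of at least $n/3$ slots each, and choose $A$ and $A'$ on opposite sides. Without motion, (6) then recovers $K=\Omega(\sqrt\kappa\,\ell)$.

## IV. Evaluation on Mobility Models

### A. Random Re-Formation

**Corollary 1.** Suppose that each $\Pi_k$ is uniform with probability $q\le1/2$ and is the identity otherwise. Under Assumptions 2 and 3, the optimal cost over admissible algorithms is
$$T_j=\tilde\Theta\Big(\big(\sqrt{\kappa/s_j}+\min\{1/q,\sqrt\kappa\}\big)\ell\Big),$$
and a single algorithm attains it at all layers.

*Proof.* Assumption 1 holds with $\tau=\lceil2\ln n/q\rceil$. For the upper bound, use Proposition 1 if $q\le\kappa^{-1/2}$, and Theorem 1 or 2 otherwise.

For the lower bound, take $d=\lceil n/3\rceil$ in (6). Since $\Pr(\mathcal E)\ge(1-q)^K\ge e^{-2qK}$, we get $T_j\ge K=\Omega(\ell\min\{1/q,\sqrt\kappa\})$. Combine this with Theorem 3. ∎

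### B. Scheduled Re-Formation

**Corollary 2.** Let Assumptions 2 and 3 hold. Suppose that the placement is redrawn uniformly every $\tau=\lceil2\Gamma\sqrt{\kappa/s_1}\rceil$ iterations and is otherwise fixed. Then $O(\ell)$ redraws suffice for $T_j=O((1+j\sqrt{\kappa/s_j})\ell)$ at all layers. If $N_1=O(1)$ and $\kappa\ge s_1$, the resulting $K=\Theta(\sqrt{\kappa/s_1}\,\ell)$ is optimal over all admissible algorithms and all mobility rules.

*Proof.* Assumption 1 and (4) hold with $q=1/\tau$, and $K_0\le\tau+1$ by (10) below. Apply Theorems 1 and 3. ∎

For $J=2$, read the slots as data points and the clusters as machines with $s$ points each. Preloading $O(\ell)$ independent random partitions gives $O((1+\sqrt{\kappa/s})\ell)$ rounds with $O(s\ell)$ points per machine. This is the round complexity of [9], with storage that grows only logarithmically in $\kappa/\epsilon$.

### C. Random Walks

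Let the occupants of pairs of slots be exchanged at given rates, for one unit of time per iteration. Suppose that the total rate at each slot is at most $q\le1$. Let $\gamma>0$ be the spectral gap of the walk of one device.

The whole interchange process also has gap $\gamma$ [15]. Hence a pair of devices is within distance $ne^{-\gamma t}$ of uniform at time $t$, and Assumption 1 holds with $\tau=\lceil3\ln n/\gamma\rceil$.

*Ring of cells.* Take $H\ge C\ln n$ equal cells on a ring, with $C$ a large constant. Exchanges are uniform between adjacent cells, at total rate $q$ per slot. Let the layer-1 subtrees be arcs of cells. Then $\tau=O(H^2\log n/q)$.

Choose the two sides to be arcs, and take $A,A'$ of size $\Omega(n)$ from their middle thirds. By Bernstein's maximal inequality, a device travels $r$ cells by time $K$ with probability at most $2\exp(-r^2/(2qK+2r/3))$. A union bound gives $\Pr(\mathcal E)\ge1/2$ when $K\le cH^2/(q\ln n)$, for a small constant $c$. Therefore
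$$K=\Omega\big(\min\{\ell\sqrt\kappa,\ H^2/(q\log n)\}\big).$$
Under (4), the better of Theorem 1 and Proposition 1 is thus optimal at every layer, up to logarithms in $n$ and $1/\epsilon$.

*Uniform roaming.* Let every pair exchange at rate $q/n$, so that $\gamma=q$. We obtain $T_j=\tilde O((\sqrt{\kappa/s_j}+1/q)\ell)$. This is optimal up to logarithms whenever $q\ge\sqrt{s_j/\kappa}$.

For $q\le\sqrt{n/\kappa}$, use $\Pr(\mathcal E)\ge e^{-2dqK}$ with $d=\lceil\min\{(n/(\kappa q^2))^{1/3},n/3\}\rceil$. Then (6) gives $K=\Omega(\ell\min\{\sqrt\kappa,(\kappa/(qn))^{1/3}\})$. In this slow regime our bounds do not match in general.

## V. Conclusion and Future Work

For smooth, strongly convex losses on a balanced tree, random motion lets a layer whose nodes serve $s$ devices communicate about $\sqrt{\kappa/s}$ times per halving of the error, down to a floor set by mixing. All layers attain this together, and the square root cannot be improved in high dimension.

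Three gaps remain: slow uniform roaming, the factor $q\tau$ for fast local motion, and the number of D2D rounds inside a stage, for which we prove no lower bound. The constants are not optimized, and we report no experiments.

## References

[1] S. Hosseinalipour, S. S. Azam, C. G. Brinton, N. Michelusi, V. Aggarwal, D. J. Love, H. Dai, "Multi-stage hybrid federated learning over large-scale D2D-enabled fog networks," arXiv:2007.09511.

[2] Y. Arjevani, O. Shamir, "Communication complexity of distributed convex learning and optimization," arXiv:1506.01900.

[3] E. Chen, S. Wang, C. G. Brinton, "Taming subnet-drift in D2D-enabled fog learning: A hierarchical gradient tracking approach," arXiv:2312.04728.

[4] W. Fang et al., "Hierarchical federated learning with multi-timescale gradient correction," arXiv:2409.18448.

[5] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," arXiv:1702.08704.

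[6] C. Feng et al., "Mobility-aware cluster federated learning in hierarchical wireless networks," *IEEE Trans. Wireless Commun.*, 2022.

[7] T. Chen, J. Yan, Y. Sun, S. Zhou, D. Gündüz, Z. Niu, "Mobility accelerates learning: Convergence analysis on hierarchical federated learning in vehicular networks," arXiv:2401.09656.

[8] Y. Zhang, L. Xiao, "Communication-efficient distributed optimization of self-concordant empirical loss," arXiv:1501.00263.

[9] J. D. Lee, Q. Lin, T. Ma, T. Yang, "Distributed stochastic variance reduced gradient methods and a lower bound for communication complexity," arXiv:1507.07595.

[10] K. Mishchenko, G. Malinovsky, S. Stich, P. Richtárik, "ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!" *ICML*, 2022.

[11] L. Condat, P. Richtárik, "RandProx: Primal-dual optimization algorithms with randomized proximal updates," arXiv:2207.12891.

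[12] J. Zhang, P. Jaillet, "Multi-timescale primal dual hybrid gradient with application to distributed optimization," arXiv:2506.15387.

[13] H. Lin, J. Mairal, Z. Harchaoui, "A universal catalyst for first-order optimization," *NeurIPS*, 2015.

[14] B. Woodworth, N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.

[15] P. Caputo, T. Liggett, T. Richthammer, "Proof of Aldous' spectral gap conjecture," *J. Amer. Math. Soc.*, 2010.

[16] N. Bansal, A. Gupta, "Potential-function proofs for gradient methods," *Theory of Computing*, 2019.

## Appendix A: Proof of Theorem 1 and Proposition 1

We analyze a stage, then a step, then the motion, and finally an epoch.

### Part I: Accuracy of a Stage

**Lemma 1.** Let $\delta=1/(32\sqrt\kappa)$, and let $c$ have the same entry in every slot. In any stage with input $z$, each computed $g_j$ lies in the range of $Q_j$ and satisfies
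$$\|g_j-Q_jz\|\le\delta\|z-c\|/\sqrt J.$$
If the stage reaches layer 1, the same bound holds for $\|z^{(0)}-P_0z\|$.

*Proof.* Consensus preserves cluster sums, which gives the claim about the range. Subtracting $c$ from the input changes none of the errors, so assume $c=0$. Let $\bar\lambda$ be the right side of (1). Then
$$\|\hat z^{(j)}-P_{j-1}z^{(j)}\|\le\bar\lambda\|z^{(j)}\|,\qquad\|z^{(j-1)}-P_{j-1}z^{(j)}\|\le\sqrt m\,\bar\lambda\|z^{(j)}\|.$$
The second bound holds because the sampled node's squared deviation is at most the sum over its cluster.

Put $\varepsilon_j=\|z^{(j)}-P_jz\|$, so that $\varepsilon_J=0$. Both $\varepsilon_{j-1}$ and $\|g_j-Q_jz\|$ are at most $\varepsilon_j+\sqrt m\,\bar\lambda(\|z\|+\varepsilon_j)$. By induction they are at most
$$\big((1+\sqrt m\,\bar\lambda)^J-1\big)\|z\|\le2J\sqrt m\,\bar\lambda\|z\|=\delta\|z\|/\sqrt J.\qquad∎$$

### Part II: One Step

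Define
$$x=w-w^*,\qquad e=h+u-\beta\nabla f(w^*),\qquad G=\sum_jp_j^{-1}Q_j,$$
$$\Psi=\|x\|^2+\|Ge\|^2,\qquad R=\|x\|^2/\kappa+\|e\|^2.$$
Outside line 2 we take $u=0$. By Lemma 1, $h$ and $u$ always sum to zero. Hence $P_0e=0$. Neither line 3 nor idling changes $R$.

**Lemma 2.** Suppose that $p_1\le\dots\le p_J\le\kappa^{-1/2}$. Let $\tilde\Psi$ be the value of $\Psi$ after update (3), before any motion. Conditionally on the past, $\mathbb E\tilde\Psi\le\Psi-R/2$.

*Proof.* Let $y=x-\beta(\nabla f(w)-\nabla f(w^*))$. A gradient step is a contraction, so $\|y\|^2\le(1-1/\kappa)\|x\|^2$. Put $b=\hat w-w^*=y+e$. Write $y_j,e_j,b_j$ for the components under $Q_j$, and $g_j=b_j+d_j$. Lemma 1 gives $\|d_j\|\le\bar d:=\delta\|b\|/\sqrt J$.

If $U>p_j$, component $j$ contributes $\|b_j\|^2+p_j^{-2}\|e_j\|^2$ to $\tilde\Psi$. Otherwise it contributes $\|d_j\|^2+\|e_j/p_j-b_j-d_j\|^2$. Its expected contribution is therefore at most
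$$p_j^{-2}\|e_j\|^2+\|b_j\|^2-2\langle e_j,b_j\rangle+2\bar d\|e_j\|+2p_j(\bar d\|b_j\|+\bar d^2).$$
Now $\|b_j\|^2-2\langle e_j,b_j\rangle=\|y_j\|^2-\|e_j\|^2$, and the constant component contributes $\|P_0y\|^2$. Summing and applying Cauchy–Schwarz,
$$\mathbb E\tilde\Psi\le\Psi-R+2\delta\|e\|\|b\|+4\delta\kappa^{-1/2}\|b\|^2.$$
Since $\|b\|^2\le2\kappa R$ and $\|e\|^2\le R$, the last two terms total at most $(\sqrt2/16+1/4)R\le R/2$. ∎

### Part III: The Effect of Motion

Condition on the start of an epoch. Let $R_0$ and $\bar e$ be the values of $R$ and $e$ at that time. The entries of $\bar e$ travel unchanged with the devices until line 3. Thus $e=\Pi\bar e+u$ during line 2, where $\Pi$ is the product of the moves made so far in the epoch.

**Lemma 3.** Let $\Pi$ be the product of a fixed number, at least $\tau$, of consecutive moves. For every fixed $n\times n$ matrix $W$,
$$\mathbb E\|W\Pi\bar e\|^2\le\frac4n\|W\|_F^2\|\bar e\|^2.$$

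*Proof.* Moves after the first $\tau$ can be conditioned on and absorbed into $W$. By summing over rows and coordinates, it suffices to treat one row $v$ and scalar entries. If $\Pi$ sends slot $a$ to $\pi(a)$, then
$$\mathbb E\langle v,\Pi\bar e\rangle^2=\sum_{a,a'}\bar e_a\bar e_{a'}\,\mathbb E[v_{\pi(a)}v_{\pi(a')}].$$
For uniform $\pi$ this equals $\|v-P_0v\|^2\|\bar e\|^2/(n-1)$, because $\bar e$ sums to zero. Under Assumption 1, each expectation differs from its uniform value by at most $2n^{-2}\|v\|^2$. Finally, $\sum_{a,a'}|\bar e_a\bar e_{a'}|\le n\|\bar e\|^2$ and $1/(n-1)\le2/n$. ∎

Each diagonal entry of $Q_j$ is at most $1/s_j$. So every column of $G$ has squared norm at most
$$\sum_j\frac1{p_j^2s_j}\le\kappa\sum_j\Big(\frac1{s_j}+\frac1{j^2}\Big)\le4\kappa.$$
By Lemma 3, the value $\Psi_1$ of $\Psi$ at the start of line 2 satisfies
$$\mathbb E\Psi_1\le16\kappa R_0.\tag{7}$$

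A move $\Pi_k$ during line 2 preserves $\|x\|$ and adds $\Delta_k=(\Pi_k-I)\Pi\bar e$ to $e$. Its conditional mean is $\bar\Delta_k=(\mathbb E\Pi_k-I)\Pi\bar e$.

A column of $G(\Pi_k-I)$ vanishes unless its slot moves, and it always has squared norm at most $16\kappa$. The absolute row and column sums of $\mathbb E\Pi_k-I$ are at most $2q_k$, and hence so is its operator norm. Since $\Pi_k$ is independent of $\Pi$, Lemma 3 gives
$$\mathbb E\|G\Delta_k\|^2\le64\kappa q_kR_0,\qquad\mathbb E\|G\bar\Delta_k\|^2\le64\kappa q_k^2R_0.$$

If $q_k=0$, nothing changes and we set $\xi_k=0$. Otherwise, use $2\langle Ge,G\bar\Delta_k\rangle\le q_k\|Ge\|^2+\|G\bar\Delta_k\|^2/q_k$. The conditional mean of $\Psi$ after the move is then at most $(1+q_k)\tilde\Psi+\xi_k$, where
$$\xi_k=\frac{\|G\bar\Delta_k\|^2}{q_k}+\mathbb E\big[\|G\Delta_k\|^2\mid\Pi\big],\qquad\mathbb E\xi_k\le128\kappa q_kR_0.\tag{8}$$

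### Part IV: One Epoch

Consider the run with $k^*=K_0$. Let $t_{\rm end}$ be its last step, and let $R_t,\Psi_t$ denote values at the start of step $t$. The actual run stops at the start of one of the $K_0$ steps with $U\le p_1$, chosen uniformly. Each coin is independent of $R_t$ and of the event $\{t\le t_{\rm end}\}$. Hence the final value of $R$ satisfies
$$\mathbb ER_{\rm out}=\frac{p_1}{K_0}\,\mathbb E\sum_{t\le t_{\rm end}}R_t.\tag{9}$$

The integer $K_0-1$ is less than $\Gamma\sqrt{\kappa/s_1}+1/2$. It is zero when $\Gamma\sqrt{\kappa/s_1}\le1/2$, so in all cases
$$K_0-1\le2\Gamma\sqrt{\kappa/s_1}.\tag{10}$$
By (4), the $K_0-1$ moves in line 2 therefore satisfy $\sum_kq_k\le2$.

Let $\omega_t$ be the product of $(1+q_k)^{-1}$ over those moves that precede step $t$. Then $\exp(-2)\le\omega_t\le1$. For the analysis, perform update (3) also in the last step, with no move after it.

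By Lemma 2 and (8), the expected change of $\omega_t\Psi_t$ in step $t$ is at most $-\omega_tR_t/2$, plus $\xi_k$ if move $k$ occurs in that step. Sum over $t$ and use $\Psi\ge0$, (7) and (8):
$$\mathbb E\sum_{t\le t_{\rm end}}R_t\le2\exp(2)\,(16+256)\,\kappa R_0\le\frac\Gamma2\kappa R_0.$$
Together with (9) and (2), this gives
$$\mathbb ER_{\rm out}\le R_0/2.\tag{11}$$
This holds from any state in which $h$ sums to zero.

Initially $R\le2n$. By Lemma 1, a readout satisfies
$$n\|w_{\rm out}-w^*\|^2\le4\|x\|^2\le4\kappa R.\tag{12}$$
So $\lceil\log_2(8\kappa/\epsilon)\rceil=O(\ell)$ epochs give $\epsilon$-accuracy.

An epoch has at most $K_0/p_1\le3\Gamma\kappa$ steps in expectation. By Wald's identity, its expected cost at layer $j$ is at most
$$\tau+K_0+3\Gamma\kappa p_j=O\big(\tau+j\sqrt{\kappa/s_j}\big).$$
This proves Theorem 1. ∎

For Proposition 1 we have $\Psi=\kappa R$, and motion only permutes the entries of $x$ and $e$. Lemma 2 gives $\mathbb E\sum_tR_t\le2\kappa R_0$. Then (9) again yields (11), and every stage reaches layer 1. ∎

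## Appendix B: Proof of Theorem 2

Let $\kappa'=s_1/(2\Gamma q)^2$, which is less than $\kappa$. If $\kappa'<2$, then $s_1=O(1)$ and Proposition 1 suffices. Otherwise choose $\nu\in(0,\eta]$ with $(\eta+\nu)/(\mu+\nu)=\kappa'$.

For a center $c$, the losses $f_i(w)+\frac\nu2\|w-c\|^2$ have condition number $\kappa'$ and satisfy (4). Hence (11) and (12) apply to them. Let $\mathcal P(c)$ be the minimizer of their average, and $F_\nu(c)$ its minimum value.

The Moreau envelope $F_\nu$ has minimizer $w^*$. It is $\nu$-smooth and $(\nu/\chi)$-strongly convex, where $\chi=1+\nu/\mu\le2\kappa/\kappa'$. Moreover, $\mathcal P(c)=c-\nabla F_\nu(c)/\nu$.

Start from $v_{-1}=v_0=0$. In outer iteration $r$ the server broadcasts
$$c_r=v_r+\frac{\sqrt\chi-1}{\sqrt\chi+1}(v_r-v_{r-1}).$$
The network runs $\lceil C\log\kappa\rceil$ epochs for center $c_r$, keeping its current $w$ and $h$. Here $C$ is a sufficiently large constant. The readout is $v_{r+1}$.

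We use the standard potential for Nesterov's method [16]:
$$\Phi_r=\frac{F_\nu(v_r)-F_\nu(w^*)}\nu+\frac1{2\chi}\big\|v_{r-1}+\sqrt\chi(v_r-v_{r-1})-w^*\big\|^2.$$
From any state, the exact step $v_{r+1}=\mathcal P(c_r)$ gives $\Phi_{r+1}\le(1-\chi^{-1/2})\Phi_r$. Also $\Phi_0\le1$ and $\|v_r-w^*\|^2\le2\chi\Phi_r$.

The square root of each summand of $\Phi_{r+1}$ is $2^{-1/2}$-Lipschitz in $v_{r+1}$. For the first summand this follows from $\|\nabla F_\nu\|^2\le2\nu(F_\nu-F_\nu(w^*))$. So $\sqrt{\Phi_{r+1}}$ is 1-Lipschitz in $v_{r+1}$. Writing $|X|_2=(\mathbb E\|X\|^2)^{1/2}$, we obtain
$$\big|\sqrt{\Phi_{r+1}}\big|_2\le\Big(1-\frac1{2\sqrt\chi}\Big)\big|\sqrt{\Phi_r}\big|_2+|v_{r+1}-\mathcal P(c_r)|_2.\tag{13}$$

Let $\rho=1-1/(4\sqrt\chi)$. We prove two claims by induction on $r$:

- $|\sqrt{\Phi_r}|_2\le\rho^r$.
- Subproblem $r$ ends with $|\sqrt{R/n}|_2\le\rho^r/(8\kappa)$, where $R$ refers to that subproblem.

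Both $\mathcal P$ and $I-\mathcal P$ are nonexpansive. So the target model $\mathcal P(c)$ and the target control variates
$$\frac{\nabla f_i(\mathcal P(c))+\nu(\mathcal P(c)-c)}{\eta+\nu}$$
are 1-Lipschitz in $c$. Changing the center from $c$ to $c'$ thus changes $\sqrt{R/n}$ by at most $\sqrt2\|c-c'\|$.

For $r\ge1$, the first claim up to index $r$ gives $|c_r-c_{r-1}|_2=O(\sqrt\chi\rho^r)$. With the second claim at $r-1$, subproblem $r$ starts with $|\sqrt{R/n}|_2=O(\sqrt\kappa\rho^r)$. The same holds for $r=0$, by comparison with the center $w^*$, for which $R\le2n$. By (11), $O(\log\kappa)$ epochs give the second claim at $r$.

Then (12) and $\chi\kappa'\le2\kappa\le\kappa^2$ give $|v_{r+1}-\mathcal P(c_r)|_2\le\rho^r/(4\sqrt\chi)$. By (13), the first claim holds at $r+1$.

Therefore $O(\sqrt{\kappa/\kappa'}\,\ell)$ outer iterations suffice. Each costs $O((j\sqrt{\kappa'/s_j}+\tau)\log\kappa)$ at layer $j$. Substituting $\sqrt{\kappa/\kappa'}=2\Gamma q\sqrt{\kappa/s_1}$ completes the proof. ∎

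## Appendix C: Proof of Theorems 3 and 4

Fix a layer $j$. The stages that reach it divide the execution into *phases*. During a phase the placement is fixed, and the subtrees rooted in layer $j$ work in isolation. We allow all information to be pooled between phases.

Take $B$ from admissibility with $\delta=\epsilon/2$. Stop any subtree that would exceed $B$ queries in a phase or make a query of norm above $B$, and then abort at the end of the phase. Abort also if the number of stages or the output norm would exceed $B$. An aborted run outputs $0$. The modified algorithm has mean squared error at most $3\epsilon/2$, and its costs are no larger.

### Part I: The Instance

Let $S_1,S_2,\dots$ be sets of $d$ devices each, to be chosen later. Let $v_1,\dots,v_\Lambda$ be an independent, uniformly random orthonormal system in $\mathbb R^M$. Put $\zeta=(\eta-\mu)d/(4n)$, and define $\alpha>0$ by $4\sinh^2(\alpha/2)=\mu/\zeta$. Then
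$$\alpha\le\sqrt{8n/(d\kappa)}.\tag{14}$$

Write $w[l]=\langle v_l,w\rangle$ for $1\le l\le\Lambda$, and let $w[0]=\frac12\sqrt{1-e^{-2\alpha}}$ be a constant. With $\phi(t)=\frac12(|t|-2\iota)_+^2$, define the *links*
$$\psi_l(w)=\phi(w[l-1]-w[l])\quad(1\le l\le\Lambda),\qquad\psi_{\Lambda+1}(w)=(1-e^{-\alpha})\phi(w[\Lambda]).$$
The losses are
$$f_i(w)=\frac\mu2\|w\|^2+\frac{\eta-\mu}4\sum_{l\le\Lambda+1:\ i\in S_l}\psi_l(w).$$
They are $\mu$-strongly convex. They are also $\eta$-smooth, because $\phi$ is 1-smooth and a path Laplacian has norm at most 4. Their average is $\frac\mu2\|w\|^2+\zeta\sum_l\psi_l$.

For $\iota=0$, the stationarity equations show that the minimizer $w^\circ$ has $w^\circ[l]=w[0]e^{-\alpha l}$. The squares of these coordinates, including $l=0$, sum to at most $1/4$. Hence $\|w^\circ\|\le1/2$ and $\|\nabla f_i(w^\circ)\|\le\eta/2$.

As $\iota\to0$, the gradients converge uniformly and $w^*\to w^\circ$, at rates independent of $M$ and of the sets. So Assumption 2 holds for small $\iota$.

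### Part II: Progress of an Algorithm

Define a counter $Z$, initially $0$. In each phase, and for each subtree $c$, let $Z_c$ be the largest $z\ge Z$ such that $c$ meets each of $S_{Z+1},\dots,S_z$. The value $\infty$ is allowed. At the end of the phase, replace $Z$ by $1+\max_cZ_c$.

In the *truncated run*, queries from subtree $c$ are answered using only the links with index at most $Z_c$. All counters below refer to this run.

Call a query $w$ from $c$ *blind* if $|w[l]|\le\iota$ for all $l>Z_c$. A blind query receives its true answer. Indeed, no device in $c$ holds link $Z_c+1$, and all later links have zero value and gradient at $w$. Define blindness of the output in the same way, using the final $Z$.

Condition on the sets and on the random seeds of the algorithm and the mobility. In the truncated run, the event $\{Z_c=z\}$ depends only on $v_1,\dots,v_z$. On that event, so do the queries of $c$ in that phase. For $l>z$, the vector $v_l$ is conditionally uniform on a sphere in a space of dimension at least $M-\Lambda$. Hence
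$$\Pr(|w[l]|>\iota)\le\frac{B^2}{\iota^2(M-\Lambda)}.$$
The same applies to the output. The number of queries is bounded independently of $M$. So with probability tending to 1 as $M\to\infty$, all queries and the output are blind, and the two runs coincide.

On this event,
$$\|w_{\rm out}-w^*\|\ge\tfrac12\big(e^{-2\alpha(Z+1)}-e^{-2\alpha(\Lambda+1)}\big)_+^{1/2}-\iota\sqrt\Lambda-\|w^*-w^\circ\|.$$
Choose $\Lambda$ large, then $\iota$ small, then $M$ large. The mean squared error is then at least $\frac14\mathbb Ee^{-2\alpha(Z+1)}-\epsilon/2$. Since $\epsilon\le1/64$, it follows that
$$\mathbb Ee^{-2\alpha(Z+1)}\le8\epsilon\le e^{-\ell/2}.\tag{15}$$
For large $M$, the truncated run also has at most $T_j+2$ phases in expectation.

### Part III: Choosing the Sets

*Proof of Theorem 3.* Let the $S_l$ be independent and uniform, of size $d=\lfloor N_j/2\rfloor\ge N_j/3$. By (14), $\alpha\le5\sqrt{s_j/\kappa}$.

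At the start of a phase, $Z$ is a stopping time for the sequence $(S_l)$. The truncated history, including the current placement, depends on that sequence only through $S_1,\dots,S_Z$. The later sets are therefore still independent and uniform.

A given subtree meets each of them with probability at most $s_jd/n\le1/2$. So $\Pr(\max_cZ_c-Z\ge t)\le N_j2^{-t}$, and the conditional mean increase of $Z$ in a phase is at most $\log_2N_j+3$. Summing over phases and using $T_j\ge1$,
$$\mathbb EZ+1\le(T_j+3)(\log_2N_j+3)\le4T_j(\log_2N_j+3).$$
Jensen's inequality and (15) give $2\alpha(\mathbb EZ+1)\ge\ell/2$, and the theorem follows. ∎

*Proof of Theorem 4.* Take $j=1$, and let $S_l$ alternate between $A$ and $A'$. On $\mathcal E$, no subtree meets two consecutive sets. So $Z$ grows by at most 2 in each of at most $K+1$ phases, and $Z+1\le2K+3\le5K$. By (15),
$$\Pr(\mathcal E)\,e^{-10\alpha K}\le e^{-\ell/2}.$$
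Finally, (14) gives $\alpha\le3\sqrt{n/(d\kappa)}$, which proves (6). ∎
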